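# First-Order Strongly Adaptive Regret for Control of Time-Varying Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of time-varying linear systems with adversarial disturbances and convex costs. Gradu, Hazan and Minasyan showed how to turn a base controller into one with low regret on every interval. Their overhead, in expectation, is the total movement of the base controller times the square root of the optimal cost over the whole horizon. They asked whether the optimal cost $\mathrm{OPT}_I$ of the interval itself can be used instead, and whether a first-order bound can hold with high probability.

We answer both questions with a deterministic meta-algorithm whose overhead is $O(\sqrt{\mathrm{OPT}_I\log T}+\log T)$ on every interval $I$. It needs neither smoothness nor strong convexity, and the base controller may move arbitrarily. We derive a bound against drifting affine policies, with lower bounds that match its dependence on the comparator's cost, the dimension, the drift, the stability of the system and the horizon. A randomized algorithm attains the same overhead with high probability for nonlinear dynamics and nonconvex costs that are fixed in advance.

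## 1 Introduction

A controller that runs for a long time meets several operating regimes. Within one regime there may be a policy of very small cost, although no single policy does well in all of them. We would like the controller to be nearly perfect during an easy regime, however hard the earlier ones were. We first recall the known guarantee for time-varying systems, and then explain why it does not have this property.

### 1.1 Online control of time-varying systems

In nonstochastic control, the state of a linear time-varying (LTV) system evolves as
$$x_{t+1}=A_tx_t+B_tu_t+w_t, \tag{1}$$
and the controller pays a convex cost $c_t(x_t,u_t)$. An adversary chooses the matrices, disturbances and costs. The regret on an interval $I$ is the controller's cost on $I$ minus $\mathrm{OPT}_I$, the least cost on $I$ of a policy from a class $\Pi$.

Gradu, Hazan and Minasyan [10] gave a meta-algorithm, MARC, that runs copies of a base controller $\mathcal C$. Their main theorem bounds its expected regret on any interval by
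$$\tilde O\Big(\mathrm{Regret}_T(\mathcal C)+\mathcal S_T(\mathcal C)\sqrt{\mathrm{OPT}_{[1,T]}}\Big), \tag{2}$$
where the *action shift* $\mathcal S_T(\mathcal C)$ is the total movement of $\mathcal C$.

### 1.2 First-order regret on an interval

A bound is *first-order* if it scales with the comparator's cost. It is *strongly adaptive* if it scales with the interval, up to logarithms of $T$. Bound (2) has only the first property.

Suppose there are two regimes, each with its own zero-cost policy. Then $\mathrm{OPT}_{[1,T]}$ can be linear in $T$, and (2) is at least $\sqrt T$. For general convex costs the gradient-based controller of [1] has action shift of order $\sqrt T$, which makes (2) vacuous. Later strongly adaptive bounds give about $\sqrt{|I|}$ in this example. This leads to the question posed in the conclusion of [10]: **can the regret on every interval scale with the optimal cost of that interval?**

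### 1.3 Contributions

Let $\lambda$ be the product of the stability constant of the system, the Lipschitz constant of the costs and the diameter of the trajectories (Section 2).

**First-order regret over LTV systems.** Our main result, Theorem 3.1, replaces (2) by
$$2R_I(\mathcal C)+O\Big(\sqrt{\lambda\,\mathrm{OPT}_I\log T}+\lambda\log T\Big),$$
where $R_I(\mathcal C)$ is the regret of $\mathcal C$ started at the beginning of $I$. The optimal cost is now local and the action shift is gone. The bound holds on all intervals with certainty, even against an adaptive adversary.

**Optimal rates.** With a suitable base controller the whole regret becomes first-order. In the two-regime example it is $O(\log T)$.

**Theorem 1.1 (Informal).** *Against $d$-parameter affine policies with cost $L$ and drift $P$ on an interval, the regret attainable simultaneously on all intervals is*
$$\Theta\big(\sqrt{\lambda\Gamma L}+\lambda\Gamma\big),\qquad \Gamma=d(1+P)+\log T.$$

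Corollary 3.2 and Theorem 4.2 give the precise statements and parameter ranges.

**Nonlinear dynamics.** Without convexity we cannot average controllers, so we switch among them, as MARC does. Theorem 4.3 gives a switching algorithm with the same first-order overhead on all intervals, with high probability.

**Paper organization.** Section 2 gives the setting, Section 3 the meta-algorithm and its guarantee, and Section 4 the remaining results. The appendices contain the proofs.

### 1.4 Related work

**Adaptive regret with movement costs.** Adaptive regret is due to Hazan and Seshadhri [11]. Interval bounds of order $\tilde O(\sqrt{|I|})$ with switching costs were obtained by Daniely and Mansour [6] and by Zhang, Jiang, Yi and Yang [19]. Zhang, Cutkosky and Paschalidis [20] obtained gradient-dependent interval bounds for learning with memory and applied them to control.

The strongest such result we know is by Jacobsen, Esposito, Qiu and Zhang [13]. With gradients $g_t$ and movement prices $\lambda_t$, their regret on a domain of unit diameter is
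$$\tilde O\Big(\sqrt{(1+P)\textstyle\sum_{t\in I}(\|g_t\|^2+\lambda_t\|g_t\|)}\Big).$$
This is dimension-free, unlike Theorem 1.1. It is not first-order for general convex costs, since a nonsmooth cost can have unit gradient arbitrarily close to its zero. Their experts bound likewise contains $\sum_t\lambda_t^2$, and Theorem 4.1 has no such term.

Li and Zhang [16] prove $O(\log T)$ interval regret for strongly convex losses with movement costs. They thereby refute the $\Omega(\sqrt T)$ lower bound stated in [10], which we do not use. Altschuler and Talwar [2] give high-probability bounds with switching costs over the whole horizon.

**Regret minimization for control.** The nonstochastic model is due to Agarwal et al. [1]. Xu [18] reduces control of a time-invariant system to learning with movement costs by tracking an average of simulated trajectories. For $N$ policies this gives whole-horizon regret $O(\sqrt{T\log N})$, or $O(\log N)$ under strong convexity. Our Lemma B.1 is an interval version of that reduction.

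**Techniques.** Our weight update combines multi-rate Prod [8], fixed share [12] and a second-order correction as in [4]. The new step is a correction that pays for the movement of the mixture in each round. Our base controller is a smoothed form of Sellke's functional Steiner point [17], which builds on [3], and its analysis follows his.

The switching algorithm uses random-walk perturbations [7], a chain of combiners [6, 14] and the operator method for Markov chain concentration [15]. The lower bound uses blocks of repeated losses [9] and an averaging argument in the style of Cover [5]; see also [14].

## 2 Problem Setting and Preliminaries

**Notation.** We take $T\ge2$, write $I=[r,s]\subseteq[1,T]$, and set $K=1+\lceil\log_2T\rceil$. The norm $\|\cdot\|$ is Euclidean or spectral. From here on, $O(\cdot)$ hides only absolute constants.

### 2.1 Online LTV Control

The system (1) starts at $x_1=0$. In round $t$ the controller picks $u_t$ from a known convex set $\mathcal U_t$, and then observes $(A_t,B_t,w_t,c_t)$. Write $z_t=(x_t,u_t)$.

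Let $\mathcal Z_t$ be the set of pairs $z_t$ generated on the realized data by action sequences in $\mathcal U_1\times\dots\times\mathcal U_t$. This set is convex. The following assumptions hold through round $T+1$, with known constants.

**Assumption 2.1.** Each $\mathcal Z_t$ has diameter at most $D$.

**Assumption 2.2.** For each $r$, $\sum_{t\ge r}\|A_{t-1}\cdots A_r\|\le\kappa$. The empty product is the identity, so $\kappa\ge1$.

**Assumption 2.3.** On $\mathcal Z_t$, the cost $c_t$ is nonnegative and convex, and has a subgradient of norm at most $G$ at every point.

Set $\lambda=\kappa GD$. These conditions follow from the assumptions of [10] when the action sets are bounded and convex, as they are for the base controllers used there. In particular, if products of $h$ consecutive matrices have norm at most $C\rho^h$, then $\kappa=C/(1-\rho)$ works. A known stabilizing feedback can be absorbed into $A_t$ and $c_t$.

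For a controller $\pi$ with actions in the sets $\mathcal U_t$, let $z_t^\pi$ be its trajectory from round 1 on the realized data. Define
$$J_I(\pi)=\sum_{t\in I}c_t(z_t^\pi),\qquad \mathrm{OPT}_I=\inf_{\pi\in\Pi}J_I(\pi).$$
Given a base controller $\mathcal C$, let $\mathcal C^{(r)}$ play default actions before round $r$ and run $\mathcal C$ from round $r$ on. As in [10], the base regret on $I=[r,s]$ is measured by this copy:
$$R_I(\mathcal C)=\max\{0,\ J_I(\mathcal C^{(r)})-\mathrm{OPT}_I\}.$$

### 2.2 Experts with Movement Costs

In round $t$ a learner picks a distribution $p_t$ over $N$ experts. It then observes losses $\ell_t^j\in\mathbb R$ and vectors $y_t^j$ satisfying $|\ell_t^i-\ell_t^j|\le\lambda$ and $\|y_t^i-y_t^j\|\le\lambda$ for all $i,j$. Its instantaneous regret and movement are
$$\Delta_t^j=\sum_ip_t^i\ell_t^i-\ell_t^j,\qquad m_t=\Big\|\sum_j(p_{t+1}^j-p_t^j)y_t^j\Big\|.$$
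With $\bar y_t=\sum_jp_t^jy_t^j$, our bounds use the quantity
$$v_t^j=|\Delta_t^j|\cdot\max\big\{|\Delta_t^j|,\ \|y_t^j-\bar y_t\|\big\}. \tag{3}$$

## 3 First-Order Control of Time-Varying Dynamics

Algorithm 1 simulates $N$ controllers and plays a weighted average of their actions. It keeps a weight for every pair of a controller $j$ and a learning rate $\eta_k$. Each pair pays a surcharge $4\eta_kv_t^j$ for the movement it causes.

> **Algorithm 1: Surcharged Prod Adaptive Regret Controller (SPARC)**
>
> **Input:** controllers $\mathcal C_1,\dots,\mathcal C_N$, with simulated trajectories $z_t^j=(x_t^j,u_t^j)$.
>
> **Setup:** $\eta_k=2^{-k}/(16\lambda)$ for $0\le k<K$; $\ \sigma=1/(2T^2)$; $\ \omega_1^{jk}=1/(NK)$.
>
> For $t=1,\dots,T$:
>
> 1. Let $q_t$ be the distribution with $q_t^{jk}\propto\eta_k\omega_t^{jk}$, and let $p_t^j=\sum_kq_t^{jk}$.
> 2. Play $u_t=\sum_jp_t^ju_t^j$. Observe the round's data and advance the simulations.
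> 3. Take a subgradient $g_t$ of $c_t$ at $\bar z_t=\sum_jp_t^jz_t^j$ with $\|g_t\|\le G$. Set $\ell_t^j=\langle g_t,z_t^j\rangle$ and $y_t^j=\kappa G\,x_{t+1}^j$.
> 4. With $\Delta_t^j$ and $v_t^j$ as in Section 2.2, set
> $$b_t=4\sum_{j,k}q_t^{jk}\eta_kv_t^j,\qquad \xi_t^{jk}=\Delta_t^j-4\eta_kv_t^j+b_t,$$
> $$\omega_{t+1}^{jk}=(1-\sigma)\,\omega_t^{jk}(1+\eta_k\xi_t^{jk})+\frac{\sigma}{NK}.$$

**Efficient implementation.** Apart from the simulations, a round uses one subgradient and $O(NK)$ vector operations. The second statement below uses $N=T$ copies of $\mathcal C$. Appendix B.2 reduces this to $O(\log T)$ copies at the price of logarithmic factors.

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold, and let $\Lambda=1+\log(2NKT^2)$. For every interval $I$ and every $j$,*
$$J_I(\mathrm{SPARC})\le J_I(\mathcal C_j)+28\sqrt{\lambda\Lambda\,J_I(\mathcal C_j)}+97\lambda\Lambda. \tag{4}$$
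*In particular, take $N=T$ and $\mathcal C_j=\mathcal C^{(j)}$ for any base controller $\mathcal C$. Then $\Lambda=O(\log T)$, and for every $I$,*
$$J_I(\mathrm{SPARC})-\mathrm{OPT}_I\le2R_I(\mathcal C)+28\sqrt{\lambda\Lambda\,\mathrm{OPT}_I}+293\lambda\Lambda. \tag{5}$$

**Remark 3.1.** The quantity $J_I(\mathcal C_j)$ under the root in (4) can also be replaced by $GD|I|$. Any existing $\tilde O(\sqrt{|I|})$ guarantee is therefore retained by adding the controller that achieves it to the pool.

**Remark 3.2.** Suppose the costs are $\alpha$-strongly convex and $B_*\ge\max\{1,\|[A_t\ B_t]\|\}$ for all $t$. Then the overhead in (4) is also at most $O(\Lambda(\lambda+\kappa B_*G^2/\alpha))$. The algorithm need not know $\alpha$.

*Proof sketch.* The true state differs from the averaged simulated state only because the weights change, and the resulting extra cost is at most $\lambda+\sum_tm_t$. The average surcharge $b_t$ pays for $m_t$ in each round. What remains is a regret bound in terms of $\sum_tv_t^j\le\lambda\sum_t|\Delta_t^j|$. Nonnegativity of the costs bounds the last sum by the regret itself plus $2J_I(\mathcal C_j)$. The full proof is in Appendices A.1 and B.1.

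**Application to affine policies.** An *affine class* is given by a convex body $\mathcal M\subset\mathbb R^d$ and affine maps $u_t:\mathcal M\to\mathcal U_t$, each known before round $t$. Disturbance-action and disturbance-response policies with memory $H$ are examples, with $d=Hd_xd_u$ for state and action dimensions $d_x,d_u$.

Let $\|\cdot\|_{\mathcal M}$ be the norm with unit ball $\mathcal M-\mathcal M$. A drifting policy $M_{1:T}$ plays $u_t(M_t)$, and its drift on $I$ is $P_I=\sum_{t=r}^{s-1}\|M_{t+1}-M_t\|_{\mathcal M}$.

**Corollary 3.2.** *For any affine class, SPARC over the base controllers of Appendix B.3 satisfies the following. For every $I$ and every $M_{1:T}$, with $L=J_I(M_{1:T})$ and $\Gamma=d(1+P_I)+\log T$,*
$$J_I(\mathrm{SPARC})-L\le O\big(\sqrt{\lambda\Gamma L}+\lambda\Gamma\big).$$

Fixed policies are the case $P_I=0$. These base controllers average the solutions of convex programs, so they need more computation than gradient methods.

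## 4 Additional Results

Theorem 3.1 rests on the following bound, in which the learner's movement is counted as part of its regret.

**Theorem 4.1.** *In the game of Section 2.2, steps 1 and 4 of Algorithm 1 guarantee, for all $I$, $j$ and $0<\eta\le1/(16\lambda)$,*
$$\sum_{t\in I}(\Delta_t^j+m_t)\le\frac{3\Lambda}\eta+8\eta\sum_{t\in I}v_t^j. \tag{6}$$
*Consequently, with $U=\sum_{t\in I}\max\{-\Delta_t^j,0\}$,*
$$\sum_{t\in I}(\Delta_t^j+m_t)\le28\sqrt{\lambda\Lambda U}+96\lambda\Lambda. \tag{7}$$

Next we show that both parts of $\Gamma$ in Corollary 3.2 are needed. The term $\log T$ is the price of doing well on short intervals and on the whole horizon at once.

**Theorem 4.2.** *Fix an integer $\kappa\ge1$, a number $L\ge0$ and a possibly randomized controller. Let*
$$h(m)=\tfrac13\sqrt{\kappa mL+\kappa^2m^2}.$$
*The following hold on scalar instances, fixed in advance, with $G=\sqrt5$ and $D=2\sqrt2$, so that $\lambda=\Theta(\kappa)$.*

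*(a) Let $d\ge1$ and $P\ge0$ be integers, and let $T\ge L+2\kappa d(1+P)$. For some instance and some $d$-dimensional affine class, there is a policy of cost at most $L$ and drift at most $P$ against which the expected regret is at least $h(d(1+P))$.*

*(b) Let $\zeta\in(0,1)$, let $T$ be sufficiently large in terms of $\zeta$, and let $\kappa+L\le T^{1-\zeta}$. Let $\Pi$ be the class of constant actions. Suppose the expected regret on $[1,T]$ is always at most $T^{\zeta/4}\sqrt{\kappa T}$. Then some instance has an interval with $\mathrm{OPT}_I\le L$ and expected regret at least $\frac12h(\frac\zeta8\log_2T)$.*

Finally, consider arbitrary dynamics $x_{t+1}=F_t(x_t,u_t)$ and arbitrary costs with values in $[0,1]$. They are fixed in advance, and $(F_t,c_t)$ is revealed after round $t$. In place of Assumptions 2.1–2.3 we use only a form of the bounded-memory condition of [10]. For some integer $H\ge1$, any two admissible action sequences that agree on rounds $t-H,\dots,t$ must have round-$t$ costs within $\varepsilon$ of each other.

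**Theorem 4.3.** *Let $\delta\in(0,1)$ and $\Lambda'=\log(5KNT^2/\delta)$. There is a randomized meta-algorithm that plays the action of one of $\mathcal C_1,\dots,\mathcal C_N$ in each round and has the following property. With probability at least $1-\delta$, simultaneously for all $I$ and $j$, its cost on $I$ is at most*
$$J_I(\mathcal C_j)+O\Big(\sqrt{H\Lambda'J_I(\mathcal C_j)}+H\Lambda'\Big)+\varepsilon|I|.$$

Taking $\mathcal C_j=\mathcal C^{(j)}$ and $\varepsilon=1/T$ gives the analogue of (5).

## 5 Conclusion

The regret of an online controller on each interval can scale with the optimal cost of that interval. For linear systems with convex costs no randomization is needed, and the resulting rate is optimal over affine classes in the ranges of Theorem 4.2.

Two questions remain. The lower bound does not determine the best dimension dependence for a particular class, such as disturbance-response policies. We also do not know whether the rate of Corollary 3.2 can be reached at the computational cost of a gradient method.

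## A Interval Regret for Experts with Movement Costs

### A.1 Surcharged Prod

By (3), $(\Delta_t^j)^2\le v_t^j\le\lambda|\Delta_t^j|$. Hence
$$0\le4\eta_kv_t^j\le\tfrac14|\Delta_t^j|\le\tfrac\lambda4,\qquad 0\le b_t\le\tfrac\lambda4,$$
and so
$$|\xi_t^{jk}|\le\tfrac54|\Delta_t^j|+b_t,\qquad|\eta_k\xi_t^{jk}|\le\tfrac5{64}. \tag{8}$$
The last bound uses $|b_t-4\eta_kv_t^j|\le\lambda/4$.

By construction $\sum_{j,k}q_t^{jk}\xi_t^{jk}=0$, which means $\sum_{j,k}\omega_t^{jk}\eta_k\xi_t^{jk}=0$. The weights therefore always sum to one, and each is at least $\sigma/(NK)$.

**Lemma A.1.** *In every round, $m_t\le b_t/2+\lambda/T$.*

*Proof.* Let $\tilde q^{jk}=q_t^{jk}(1+\eta_k\xi_t^{jk})/Z$, where the normalizer satisfies $Z\ge59/64$. Since $\sum_{j,k}q_t^{jk}(y_t^j-\bar y_t)=0$, (8) gives
$$\begin{aligned}
\Big\|\sum_{j,k}\tilde q^{jk}(y_t^j-\bar y_t)\Big\|
&\le\frac1Z\sum_{j,k}q_t^{jk}\eta_k\Big(\frac54|\Delta_t^j|+b_t\Big)\|y_t^j-\bar y_t\|\\
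&\le\frac{64}{59}\Big(\frac{5b_t}{16}+\frac{b_t}{16}\Big)\le\frac{b_t}2 .
\end{aligned}$$
The update gives $q_{t+1}=(1-\theta)\tilde q+\theta q_1$, where
$$\theta=\sigma\,\frac{\sum_{j,k}\eta_k\omega_1^{jk}}{\sum_{j,k}\eta_k\omega_{t+1}^{jk}}\le\frac{\sigma\eta_0}{\eta_{K-1}}\le\frac1T.$$
The claim follows from $m_t=\|\sum_{j,k}q_{t+1}^{jk}(y_t^j-\bar y_t)\|$. ∎

*Proof of Theorem 4.1.* Fix $j$ and $k$. By (8),
$$\eta_k(\xi_t^{jk})^2\le\tfrac{25}8\eta_kv_t^j+2\eta_kb_t^2\le\tfrac{25}8\eta_kv_t^j+\tfrac1{32}b_t.$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\frac1{\eta_k}\log(1+\eta_k\xi_t^{jk})\ge\Delta_t^j+\frac{b_t}2-8\eta_kv_t^j.$$
The weight update gives
$$\sum_{t\in I}\log(1+\eta_k\xi_t^{jk})\le\log\frac{\omega_{s+1}^{jk}}{\omega_r^{jk}}-T\log(1-\sigma)\le\Lambda.$$
Write $Q=\sum_{t\in I}(\Delta_t^j+m_t)$ and $V=\sum_{t\in I}v_t^j$. The last two displays and Lemma A.1 show that $Q\le\Lambda/\eta_k+8\eta_kV+\lambda$.

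If $\eta\ge\eta_{K-1}$, choose $\eta_k\in(\eta/2,\eta]$ to obtain (6). Otherwise (6) holds because $Q\le2\lambda T\le1/\eta$.

For (7), we may assume $Q\ge0$. We have $V\le\lambda\sum_{t\in I}|\Delta_t^j|\le\lambda(Q+2U)$. Since $8\eta\lambda\le1/2$, (6) gives $Q\le6\Lambda/\eta+32\eta\lambda U$. Now take
$$\eta=\min\Big\{\frac1{16\lambda},\sqrt{\frac{3\Lambda}{16\lambda U}}\Big\}.\qquad∎$$

### A.2 Switching with High Probability

This subsection constructs the combiner used for Theorem 4.3. There are options $0,1,\dots,N$ with charges $a_t^j\in[0,1]$, fixed in advance and revealed after round $t$. Option 0 is a default. For a parameter $\mu\in(0,1]$, put $\tilde a_t^0=a_t^0$ and $\tilde a_t^j=(1+\mu)a_t^j$ for $j\ge1$.

**Theorem A.2.** *There is a randomized online choice of options $j_t$ such that, with probability at least $1-\delta/K$, for all $I$ and all $0\le j\le N$,*
$$\sum_{t\in I}\big(a_t^{j_t}+\mathbf 1[j_t\ne j_{t-1}]\big)\le\sum_{t\in I}\tilde a_t^j+O(\Lambda'/\mu), \tag{9}$$
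*where $j_0=j_1$.*

**The combiner.** Let $\gamma=\mu/100$ and $S=\lceil\Lambda'/\gamma\rceil+1$. Each option has an integer score $Y^j$, initially 0, and a perturbation $Z^j$. We keep $Z^0=0$. The other perturbations start independently with law $\nu(z)=\gamma(1-\gamma)^z$ on $z=0,1,\dots$.

The *leader* is the option minimizing $Y^j-Z^j$, with ties going to the smallest index. In round $t$ we choose the current leader as $j_t$.

After round $t$, option $j$ emits
$$\Big\lfloor\sum_{\tau\le t}\tilde a_\tau^j\Big\rfloor-\Big\lfloor\sum_{\tau<t}\tilde a_\tau^j\Big\rfloor\in\{0,1,2\}$$
*ticks*. The ticks are processed one at a time in a fixed order. A tick of $j$ has two effects.

- The score $Y^j$ increases by one, unless it is *capped*, meaning $Y^j=\min_iY^i+S$.
- If $j\ne0$, then $Z^j$ takes a step. It increases by one with probability $(1-\gamma)/4$, decreases by one with probability $1/4$ if it is positive, and otherwise stays.

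The ticks and scores are deterministic, and any two scores differ by at most $S$. The step kernel $\mathsf P$ is reversible with respect to $\nu$. Hence the perturbation vector has law $\nu^{\otimes N}$ at all times.

A tick is *leading* if its owner is the leader just before it. At a tick of $j\ne0$, fix the scores and the other perturbations. Then $j$ leads exactly when $Z^j\ge h$, for some integer $h\ge0$. We call the tick *critical* if $Z^j\in\{h,h+1\}$, and *safe* if $Z^j\ge h+2$.

Among the ticks of rounds in $I$, let $n_0$ count the leading ticks of option 0. Let $n_1$ count the other leading ticks, and $n_c$ the critical ticks.

**Lemma A.3.** *For fixed $I$, with probability at least $1-e^{-\Lambda'}$,*
$$n_c\le4\gamma n_1+32\Lambda'/\gamma.$$

*Proof.* We work in $L^2(\nu)$. The Dirichlet form of $\mathsf P$ is
$$\mathcal E(g)=\langle g,g-\mathsf Pg\rangle=\frac14\sum_{z\ge0}\nu(z+1)\big(g(z+1)-g(z)\big)^2.$$
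For $Z\sim\nu$, summation by parts gives
$$g(h)=\mathbb E[g(Z)\mid Z\ge h]-\sum_{z\ge h}(1-\gamma)^{z+1-h}\big(g(z+1)-g(z)\big).$$
Square this identity, apply Cauchy–Schwarz to each term, and multiply by $\nu(h)$. The result is
$$\nu(h)g(h)^2\le2\gamma\sum_{z\ge h}\nu(z)g(z)^2+\frac8\gamma\mathcal E(g).$$
Let $V_h(z)=\mathbf 1[z\in\{h,h+1\}]-4\gamma\mathbf 1[z\ge h]$ and $\theta=\gamma/32$. Adding the inequality at $h$ and at $h+1$ shows that $2\theta\langle g,V_hg\rangle\le\mathcal E(g)$.

The kernel $\mathsf P$ is self-adjoint with holding probabilities at least $1/2$, so its spectrum lies in $[0,1]$. Therefore
$$\|\mathsf Pg\|^2\le\|g\|^2-\mathcal E(g)\le\langle g,(1-2\theta V_h)g\rangle\le\|e^{-\theta V_h}g\|^2.$$
So $\mathsf Pe^{\theta V_h}$ and its adjoint $e^{\theta V_h}\mathsf P$ are contractions.

Number the ticks of $I$ by $i=1,\dots,n$. For a tick of $j\ne0$, let $\mathsf P_i$ apply $\mathsf P$ to coordinate $j$, and let $V^{(i)}(z)=V_h(z^j)$. Here $h$ depends only on $i$ and the other coordinates. For a tick of 0, let $\mathsf P_i$ be the identity and $V^{(i)}=0$.

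Applying the one-dimensional bound with the other coordinates fixed shows that each $e^{\theta V^{(i)}}\mathsf P_i$ is a contraction on $L^2(\nu^{\otimes N})$. By the Markov property,
$$\mathbb E\,e^{\theta(n_c-4\gamma n_1)}=\big\langle1,\ e^{\theta V^{(1)}}\mathsf P_1\cdots e^{\theta V^{(n)}}\mathsf P_n1\big\rangle\le1.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem A.2.* Let $\Sigma$ be the sum of the perturbation steps at the safe ticks of $I$. Safety is determined before the step. Each such step lies in $[-1,1]$ and has conditional mean $-\gamma/4\le0$. Hoeffding's lemma gives $\mathbb E\exp(\gamma\Sigma-\gamma^2(n_1-n_c)/2)\le1$. So, except with probability $e^{-\Lambda'}$,
$$\Sigma\le\gamma n_1/2+\Lambda'/\gamma. \tag{10}$$

At most $N(2T+1)$ perturbation values occur, and each exceeds $S-2$ with probability at most $e^{-\Lambda'}$. Take a union bound. Outside an event of probability $5NT^2e^{-\Lambda'}=\delta/K$, all perturbations are at most $S-2$, and both (10) and Lemma A.3 hold for every $I$. We assume this from now on.

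*Changes of leader.* Let $\Psi=\min_j(Y^j-Z^j)$, so that $\min_iY^i-S\le\Psi\le\min_iY^i$. A capped option has $Y^j-Z^j\ge\min_iY^i+2$ both before and after its tick. That tick is therefore not leading, and it changes neither $\Psi$ nor the leader. Every other tick raises its owner's value $Y^j-Z^j$ by 0, 1 or 2.

Thus $\Psi$ never decreases, and the leader changes only at leading ticks. After a safe tick, the owner's value is at most its old score minus $h$, so it still leads. Within $I$, the lead passes away from a nonzero option at most $n_c$ times, and hence away from option 0 at most $n_c+1$ times. The number of changes is $n_{\rm sw}\le2n_c+1$.

*The increase of $\Psi$.* Let $\Psi_I$ be the increase of $\Psi$ over the ticks of $I$. A safe tick raises $\Psi$ by one minus its step. A leading tick of option 0 that keeps the lead raises it by one. Hence, for every $j$,
$$n_0+n_1-2n_c-1-\Sigma\ \le\ \Psi_I\ \le\ \sum_{t\in I}\tilde a_t^j+1+2S. \tag{11}$$
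The upper bound holds because $Y^j-2S\le\Psi\le Y^j$ at all times.

*The charges.* The sequence $j_t$ has at most $n_{\rm sw}+1$ constant runs in $I$. On each run, the sum of $\tilde a_t^{j_t}$ exceeds the number of ticks of that option by at most one. These ticks are leading, except possibly for two in each round in which the leader changes. The indicators in (9) sum to at most $n_{\rm sw}+1$.

The left side of (9) is therefore at most
$$n_0+\frac{n_1}{1+\mu}+4n_{\rm sw}+2\ \le\ \Psi_I+10n_c+\Sigma+7-\frac\mu2n_1,$$
where we used $1/(1+\mu)\le1-\mu/2$ and the lower bound in (11). By Lemma A.3 and (10),
$$10n_c+\Sigma\le40.5\,\gamma n_1+321\Lambda'/\gamma.$$
Since $\mu/2=50\gamma$, the terms in $n_1$ have a nonpositive sum. The upper bound in (11) now gives (9). ∎

## B Interval Regret for Control

### B.1 The Meta-Algorithm

**Lemma B.1.** *Let $(x_t,u_t)$ be an admissible trajectory, and suppose $(\bar x_t,u_t)\in\mathcal Z_t$ for $t\in I$. Put $\delta_t=\bar x_{t+1}-A_t\bar x_t-B_tu_t-w_t$. Then*
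$$\sum_{t\in I}|c_t(x_t,u_t)-c_t(\bar x_t,u_t)|\le\lambda+\kappa G\sum_{t=r}^{s-1}\|\delta_t\|.$$

*Proof.* The error $e_t=x_t-\bar x_t$ satisfies $e_{t+1}=A_te_t-\delta_t$ and $\|e_r\|\le D$. Unrolling the recursion and using Assumption 2.2 gives
$$\sum_{t\in I}\|e_t\|\le\kappa\Big(D+\sum_{t=r}^{s-1}\|\delta_t\|\Big).$$
Each $c_t$ is $G$-Lipschitz on $\mathcal Z_t$, which proves the claim. ∎

*Proof of Theorem 3.1.* By Assumptions 2.1 and 2.3, the losses and vectors in step 3 meet the requirements of Section 2.2.

Apply Lemma B.1 with $\bar x_t=\sum_jp_t^jx_t^j$. Then $(\bar x_t,u_t)=\bar z_t$, which lies in $\mathcal Z_t$ by convexity. Linearity of the dynamics gives $\delta_t=\sum_j(p_{t+1}^j-p_t^j)x_{t+1}^j$, so $\kappa G\|\delta_t\|=m_t$. Convexity and nonnegativity of $c_t$ give
$$\Delta_t^j=\langle g_t,\bar z_t-z_t^j\rangle\ge c_t(\bar z_t)-c_t(z_t^j)\ge-c_t(z_t^j).$$
Consequently
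$$J_I(\mathrm{SPARC})-J_I(\mathcal C_j)\le\lambda+\sum_{t\in I}(\Delta_t^j+m_t), \tag{12}$$
and $U\le J_I(\mathcal C_j)$. Now (7) proves (4).

For (5), take $j=r$. Use $J_I(\mathcal C^{(r)})\le\mathrm{OPT}_I+R_I(\mathcal C)$ and $28\sqrt{\lambda\Lambda R_I(\mathcal C)}\le R_I(\mathcal C)+196\lambda\Lambda$. ∎

*Proof of Remarks 3.1 and 3.2.* The first follows from $U\le GD|I|$.

For the second, $\|y_t^j-\bar y_t\|\le\kappa GB_*\|z_t^j-\bar z_t\|$, so $v_t^j\le\kappa B_*G^2\|z_t^j-\bar z_t\|^2$. Strong convexity subtracts $\frac\alpha2\sum_{t\in I}\|z_t^j-\bar z_t\|^2$ from the right side of (12). This cancels the last term of (6) when $\eta=\frac1{16}\min\{1/\lambda,\ \alpha/(\kappa B_*G^2)\}$. ∎

### B.2 Efficient Implementation

Run SPARC over $K$ controllers. Controller $k$ divides time into consecutive blocks of length $2^k$. On a block $I'$ starting at $r'$, it plays the actions of $\mathcal C^{(r')}$. Only $K$ copies of $\mathcal C$ are active at any time.

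By Lemma B.1 with $\delta_t=0$, the cost of controller $k$ on $I'$ is at most $\mathrm{OPT}_{I'}+R_{I'}(\mathcal C)+\lambda$. Every $I$ is a disjoint union of at most $2K$ such dyadic blocks, and $\sum_{I'}\mathrm{OPT}_{I'}\le\mathrm{OPT}_I$. Summing (4) over these blocks and applying Cauchy–Schwarz bounds the regret on $I$ by
$$2\sum_{I'}R_{I'}(\mathcal C)+O\big(\sqrt{\lambda\,\mathrm{OPT}_I}\,\log T+\lambda\log^2T\big).$$

### B.3 A First-Order Base Controller

Translate $\mathcal M$ so that it contains 0. Then $\|M\|_{\mathcal M}\le1$ on $\mathcal M$. Write $\|\cdot\|_*$ for the dual norm.

The trajectory $z_t(M)$ of a fixed policy is affine in $M$ and lies in $\mathcal Z_t$. Hence $\|z_t(M)-z_t(M')\|\le D\|M-M'\|_{\mathcal M}$. The function $f_t(M)=c_t(z_t(M))$ is thus nonnegative, convex and $\lambda$-Lipschitz. For any drifting policy, Lemma B.1 with $\bar x_t=x_t(M_t)$ gives
$$\Big|J_I(M_{1:T})-\sum_{t\in I}f_t(M_t)\Big|\le\lambda(1+P_I). \tag{13}$$

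Fix a starting round $r$ and a parameter $\beta>0$. Set $\psi_{r-1}(\theta)=\min_{X\in\mathcal M}\langle\theta,X\rangle$, and for $t\ge r$ set
$$\psi_t(\theta)=\min_{X_r,\dots,X_t\in\mathcal M}\Big\{\sum_{\tau=r}^tf_\tau(X_\tau)+\beta\sum_{\tau=r}^{t-1}\|X_{\tau+1}-X_\tau\|_{\mathcal M}+\langle\theta,X_t\rangle\Big\}.$$
Each $\psi_t$ is concave and Lipschitz. For almost every $\theta$, its gradient is the last point of a minimizer.

Let $\Theta=\{\theta:\|\theta\|_*\le\beta\}$, and define
$$\phi(\theta)=\frac{d+1}{\beta\,\mathrm{vol}(\Theta)}\max\{\beta-\|\theta\|_*,0\},\qquad \hat M_t=\int\nabla\psi_{t-1}(\theta)\,\phi(\theta)\,d\theta.$$
The function $\phi$ is a probability density, so $\hat M_t\in\mathcal M$. The base controller plays $u_t(\hat M_t)$ for $t\ge r$, and $u_t(0)$ earlier.

**Lemma B.2.** *Let $I=[r,s]$. For any $M_{1:T}$, put $E=\sum_{t\in I}f_t(M_t)+\beta(P_I+2)$. The cost of the base controller on $I$ is at most*
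$$\Big(1+\frac{2\lambda(d+1)}\beta\Big)E+\lambda.$$

*Proof.* For $\theta\in\Theta$ we have $\beta\|X_t-X_{t-1}\|_{\mathcal M}+\langle\theta,X_t\rangle\ge\langle\theta,X_{t-1}\rangle$. Deleting the last point of a minimizer therefore shows that, almost everywhere on $\Theta$,
$$\psi_t(\theta)-\psi_{t-1}(\theta)\ge f_t(\nabla\psi_t(\theta))\ge0. \tag{14}$$
For $t=r$, (14) is immediate from the definitions.

Using $M_r,\dots,M_s$ as a candidate in the minimum gives $\psi_s-\psi_{r-1}\le E$ on $\Theta$. Jensen's inequality and (14) then give $\sum_{t\in I}f_t(\hat M_{t+1})\le E$.

Since $\phi$ is Lipschitz with compact support, integration by parts yields
$$\hat M_{t+1}-\hat M_t=-\int_\Theta(\psi_t-\psi_{t-1})\nabla\phi.$$
Here $\|\nabla\phi\|_{\mathcal M}\le(d+1)/(\beta\,\mathrm{vol}(\Theta))$ almost everywhere. The increments of $\psi_t$ are nonnegative by (14), so they telescope to give
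$$\sum_{t\in I}\|\hat M_{t+1}-\hat M_t\|_{\mathcal M}\le(d+1)E/\beta.$$
Replacing $f_t(\hat M_{t+1})$ by $f_t(\hat M_t)$ adds at most $\lambda$ times this movement. Applying (13) adds the same amount again, plus $\lambda$. ∎

*Proof of Corollary 3.2.* Run SPARC over the $TK$ base controllers with $r\le T$ and $\beta=2^{k+1}\lambda(d+1)$, where $0\le k<K$. Then $\Lambda=O(\log T)$.

The regret never exceeds $\lambda T$, so we may assume $L\le\lambda T^2$. Put $\Gamma_0=d(1+P_I)$. By Lemma B.2 and (13), controller $(r,k)$ has cost at most
$$(1+2^{-k})L+O(2^k\lambda\Gamma_0)$$
on $I$. Choose $2^k$ within a factor of two of $\max\{1,\sqrt{L/(\lambda\Gamma_0)}\}$, which is at most $T$. The cost is then at most $L+O(\sqrt{\lambda\Gamma_0L}+\lambda\Gamma_0)$, and in particular it is $O(L+\lambda\Gamma_0)$. Substituting into (4) proves the corollary. ∎

The integrals need not be exact. Replacing each $\hat M_t$ by a point of $\mathcal M$ within distance $1/T$ adds only $O(\lambda)$ to the bound.

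### B.4 Nonlinear Dynamics

*Proof of Theorem 4.3.* Simulate each $\mathcal C_j$, and condition on any randomness these controllers use. Their costs $\ell_t^j=c_t(z_t^j)$ are then fixed in advance. For a sequence of controller indices $i=(i_t)$, with $i_0=i_1$, define
$$\chi_t(i)=\frac{\ell_t^{i_t}}{2H}+\frac12\mathbf 1[i_t\ne i_{t-1}]\in[0,1],\qquad\chi_I(i)=\sum_{t\in I}\chi_t(i).$$

We construct sequences $i^K,\dots,i^0$ online, starting from $i^K\equiv1$. Level $k<K$ runs an independent combiner from Theorem A.2 with
$$\mu=2^{-k},\qquad a_t^0=\chi_t(i^{k+1}),\qquad a_t^j=\ell_t^j/(2H)\quad(j\ge1).$$
It outputs $i_t^k=i_t^{k+1}$ if $j_t=0$, and $i_t^k=j_t$ otherwise. In either case, $\chi_t(i^k)\le a_t^{j_t}+\mathbf 1[j_t\ne j_{t-1}]$.

Conditionally on the higher levels, the charges at level $k$ are fixed, so Theorem A.2 applies. With probability at least $1-\delta$, for all $k$, $I$ and $j$,
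$$\chi_I(i^k)\le\min\Big\{\chi_I(i^{k+1}),\ (1+2^{-k})\frac{J_I(\mathcal C_j)}{2H}\Big\}+O(2^k\Lambda').$$
Use the first bound at levels $0,\dots,k-1$ and the second at level $k$. The errors form a geometric sum, so
$$2H\chi_I(i^0)\le(1+2^{-k})J_I(\mathcal C_j)+O(2^kH\Lambda').$$

The meta-algorithm plays the action of controller $i_t^0$. If this index was constant on rounds $t-H,\dots,t$, its cost in round $t$ is at most $\ell_t^{i_t^0}+\varepsilon$. The exceptions in $I$ are at most its first $H$ rounds and $H$ rounds for each switch in $I$. The cost on $I$ is therefore at most $2H\chi_I(i^0)+H+\varepsilon|I|$.

Finally, choose $2^k$ within a factor of two of $\max\{1,\sqrt{J_I(\mathcal C_j)/(H\Lambda')}\}$, which is at most $\sqrt T$. ∎

### B.5 Lower Bound

The instances are scalar, with $\mathcal U_t=[-1,1]$ and $w_t=0$. They are assembled from two pieces.

- A *reset* is one round with $A_t=0$, $B_t=1$ and $c_t=0$.
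- A *block* with sign $\epsilon\in\{\pm1\}$ consists of $\kappa$ rounds with $A_t=1-1/\kappa$, $B_t=1/\kappa$ and $c_t(x,u)=|x-\epsilon|+|u-x|$.

Unused rounds at the end are resets. Assumptions 2.1–2.3 hold with the stated constants. A policy that plays a constant $M\in[-1,1]$ from a reset onward pays $\kappa(1-\epsilon M)$ per block.

**Lemma B.3.** *If the sign of a block is uniform and independent of the past, every controller has expected cost at least $\kappa$ on that block.*

*Proof.* Let $x$ be the state at the start of the block, and let $a=\sum_t|x_{t+1}-x_t|$ over the block. The terms $|u_t-x_t|$ sum to $\kappa a$. Each of the $\kappa$ terms $|x_t-\epsilon|$ is at least $|x-\epsilon|-a$. The cost is thus at least $\kappa|x-\epsilon|$. Since $x$ is independent of $\epsilon$, we have $\mathbb E|x-\epsilon|\ge1$. ∎

*Proof of Theorem 4.2.* Given an integer $m\ge1$, let $n$ be the largest odd integer with $\kappa m(n-1)\le L$. Then $n\le1+L/(\kappa m)\le3n$.

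Let $e_n$ be the expected absolute value of a sum of $n$ independent uniform signs. The sum has second moment $n$ and fourth moment at most $3n^2$, so Hölder's inequality gives $e_n\ge\sqrt{n/3}$. Hence
$$\kappa me_n\ge h(m). \tag{15}$$

(a) Take $m=d(1+P)$ phases, each consisting of a reset and $n$ blocks with independent uniform signs. They occupy at most $L+2\kappa m\le T$ rounds. Let $\mathcal M=[-1,1]^d$, and let policy $M$ play coordinate $i\bmod d$ of $M$ during phase $i$.

Let $S_i$ be the sum of the signs in phase $i$. The comparator plays $\mathrm{sign}(S_i)$ in that phase. It changes its parameter only after each group of $d$ phases, so its drift is at most $P$. Its cost is $\kappa\sum_i(n-|S_i|)$, which is at most $L$ because $n$ is odd.

By Lemma B.3 the expected regret is at least $\kappa me_n$. Some fixed sign sequence attains this value, and (15) applies.

(b) Take $m=\lceil\frac\zeta8\log_2T\rceil$. After one reset, fill the horizon with windows of $mn$ blocks each. A window has length $\kappa mn\le mT^{1-\zeta}$. For large $T$ there are therefore at least $T/(2\kappa mn)$ windows.

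Suppose, for a contradiction, that for every sign sequence, every window with $\mathrm{OPT}_I\le L$ has expected regret at most $\kappa me_n/2$.

Fix a window and all earlier signs. Let $X$ be the controller's expected cost on the window minus $\kappa mn$, viewed as a function of the window's signs. For uniform signs, Lemma B.3 gives $\mathbb EX\ge0$.

Divide the window into $m$ groups of $n$ blocks, with sign sums $S_1,\dots,S_m$. Let $\mathcal A$ be the event that these sums all have the same sign. It has probability $2^{1-m}$ and is independent of $(|S_i|)_i$. On $\mathcal A$,
$$\mathrm{OPT}_I=\kappa\sum_i(n-|S_i|)\le L,\qquad\text{so}\qquad X\le\frac{\kappa me_n}2-\kappa\sum_i|S_i|.$$
Thus $\mathbb E[X\mathbf 1_{\mathcal A}]\le-2^{-m}\kappa me_n$. Since $\mathbb EX\ge0$, some sign pattern has $X\ge2^{-m}\kappa me_n$.

Choose such a pattern in each window in turn. This defines a sign sequence fixed in advance. The policy $M=0$ pays $\kappa mn$ per window, so the expected regret on $[1,T]$ is at least
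$$\frac{T\,2^{-m}e_n}{2n}\ge\frac{T^{1-\zeta/8}}{4\sqrt{3n}}\ge\frac{T^{3\zeta/8}\sqrt{\kappa T}}{4\sqrt3}.$$
The last step uses $\kappa n\le\kappa+L\le T^{1-\zeta}$. For large $T$ this exceeds $T^{\zeta/4}\sqrt{\kappa T}$, a contradiction.

Some window with $\mathrm{OPT}_I\le L$ therefore has expected regret greater than $\kappa me_n/2$, and (15) completes the proof. ∎
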